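# Matrix-Weighted Consensus on Directed Graphs: Sharp Conditions on the Weights and the Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trinh and Ahn described consensus on undirected matrix-weighted graphs by a null space condition and by a spanning cluster, and left the directed case open. We determine how far these criteria extend to fixed directed graphs with $n$ agents and symmetric positive semidefinite weights. If all weights are positive definite with condition number at most $1+n^{-5/4}/30$, each criterion is necessary and sufficient for consensus, in every dimension. The exponent is optimal: in dimension at least two and for large $n$, both criteria can fail at condition number $1+60n^{-5/4}$. For a set of weights with no common null vector, the criteria hold on all directed graphs exactly when the weights commute. Finally, in dimension at least two, we list all rooted topologies of edges and arcs on which the null space criterion holds for every choice of weights.

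## I. Introduction

With positive scalar weights, the consensus algorithm succeeds on a directed graph exactly when the graph is rooted [4]. Trinh and Ahn [1], [2] replaced the scalars by positive semidefinite matrices and studied

$$\dot x_i=\sum_{j\ne i}A_{ij}(x_j-x_i),\qquad x_i\in\mathbb R^d,\quad i=1,\dots,n, \tag{1}$$

under the assumption $A_{ij}=A_{ji}$. They proved that consensus is reached if and only if the null space of the Laplacian is the consensus space [1, Theorem 2]. Their main theorem asserts that this is also equivalent to the graph being spanned by a cluster [1, Theorem 4]. For general semidefinite weights the path condition behind this assertion is only sufficient; see [3] and Remark 1. The first open problem listed in [1] is to find a necessary and sufficient condition for directed networks.

Without the assumption $A_{ij}=A_{ji}$, the protocol can diverge. Tuna gave such an example with three agents and nonsingular weights [5, Section 7]. Positive results are known for leader-following graphs [6] and for balanced graphs [7], and fixed directed networks are also studied in [8]. Recent stability criteria use degree dominance or balance after a scalar rescaling of the vertices [9], or bounds on matrix phases and asymmetry [10]. To our knowledge, it was not known for which weights the criteria of [1] hold on every directed graph, or on which topologies they hold for all weights.

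This paper gives three results, each with a matching converse.

1. For positive definite weights with condition number at most $1+n^{-5/4}/30$, consensus, the null space condition and the spanning cluster condition are equivalent on every directed graph. No balance is assumed, and the magnitudes of the weights are arbitrary. For $d\ge2$ the exponent $5/4$ cannot be lowered (Theorem 1).
2. For weights drawn from a set with no common null vector, the same equivalence holds on every directed graph if and only if the set is commutative (Theorem 2). The new part is that every noncommutative set admits a divergent network.
3. For $d\ge2$, the null space criterion holds for all weights on a rooted topology if and only if no strong component contains an arc, except that the root component may be a single ring (Theorem 3). This contains [1, Theorem 2].

These results classify families of networks. They do not give a combinatorial test for an individual network outside these families.

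Section II states the problem. Section III proves the first result, and Section IV proves the other two. Section V gives two applications, and Section VI concludes.

### A. Notations

We write $\mathrm i=\sqrt{-1}$, $x^*$ for the conjugate transpose, and $\mathcal N(\cdot)$ for the null space. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $A\succ0$, let $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. We set $\operatorname{sgn}0=0$.

## II. Preliminaries and Problem Formulation

### A. Directed Matrix-Weighted Graphs

A graph $\mathcal G$ has $n\ge2$ vertices and real $d\times d$ matrices $A_{ij}=A_{ij}^T\succeq0$ for $i\ne j$. It has an arc from $i$ to $j$ when $A_{ij}\neq0$, that is, when agent $i$ senses agent $j$. Its *weights* are the nonzero $A_{ij}$. Paths follow the arcs.

The graph is *rooted* if some vertex can be reached from all vertices. Equivalently, any two vertices can reach a common vertex. In that case exactly one strong component, the *root component*, has no outgoing arc.

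For a path $\mathcal P$, let $\mathcal N(\mathcal P)$ be the sum of the null spaces of its weights. This is $\{0\}$ if the path has no arcs.

**Definition 1 (Spanning cluster).** The graph is *spanned by a cluster* if, for all $i\neq j$,

$$\bigcap_{(\mathcal P,\mathcal P')}\big(\mathcal N(\mathcal P)+\mathcal N(\mathcal P')\big)=\{0\}.$$

Here $\mathcal P$ starts at $i$, $\mathcal P'$ starts at $j$, and the two paths end at the same vertex. An empty intersection is $\mathbb R^d$.

On undirected graphs this is the pairwise path condition of [1], in the form given in [3, Lemma 3]. With positive definite weights it says that the graph is rooted.

### B. The Consensus Problem

Write (1) as $\dot x=-Lx$, and let $\mathcal R=\{\mathbf 1_n\otimes v:v\in\mathbb R^d\}$. We compare three properties.

- **(C)** Every solution of (1) converges to a point of $\mathcal R$.
- **(N)** $\mathcal N(L)=\mathcal R$.
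- **(S)** $\mathcal G$ is spanned by a cluster.

By the Jordan form, (C) holds if and only if $\mathcal N(L^2)=\mathcal R$ and all nonzero eigenvalues of $L$ have positive real part. In particular, (C) implies (N). We call $\mathcal G$ *unstable* if $L$ has an eigenvalue with negative real part. The disagreement then grows exponentially for some initial states.

**Remark 1.** Some restriction is needed in [1, Theorem 4] even for undirected graphs. Take $d=2$ and the complete graph on four vertices. Give the edges $12,13,14,23,24,34$ rank-one weights whose null lines are spanned by $(1,0),(0,1),(1,1),(1,-1),(1,2),(3,1)$, respectively. Every path with two or more edges has $\mathcal N(\mathcal P)=\mathbb R^2$, so no two vertices pass the path test.

On the other hand, a null vector of $L$ with $x_1=0$ has $x_2=(a,0)$, $x_3=(0,b)$ and $x_4=(c,c)$, where $a=b$, $c=2a$ and $2c=3b$. It is therefore zero, and (C) holds. If unions replace sums, as printed in [1], then sufficiency fails on a triangle with three distinct null lines. We do not use [1, Theorem 4].

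## III. Algebraic Condition for Reaching a Consensus on Every Rooted Graph

### A. Three Inequalities for Circulations

Let $c_{ij}\ge0$ be a *circulation* on at most $n$ vertices, meaning that $\sum_jc_{ij}=\sum_jc_{ji}$ for every $i$. Put $(\Delta y)_i=\sum_jc_{ij}(y_j-y_i)$. For a real-valued function $u$ on the vertices, the circulation property gives

$$\Lambda(u):=\sum_{i,j}c_{ij}\big(|u_j|-\operatorname{sgn}(u_i)u_j\big)=-\sum_i\operatorname{sgn}(u_i)(\Delta u)_i. \tag{2}$$

This is a discrete form of Tanaka's formula for local time [13]. Every term of the first sum is nonnegative, so

$$u_k=0\quad\Longrightarrow\quad\sum_jc_{kj}|u_j|\le\Lambda(u). \tag{3}$$

**Lemma 1.** *If $y$ takes values in a real Euclidean space, then*

$$\sum_{i,j}c_{ij}\|y_j-y_i\|\le n\sum_i\|(\Delta y)_i\|.$$

*Proof.* For scalar $y$, apply (2) and (3) to $u=y-y_k$ and sum over $k$. In general, apply the scalar case to $\langle g,y\rangle$ and average over unit vectors $g$. ∎

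For $x_i\in\mathbb C^d$, let $Q=\sum_{i,j}c_{ij}\|x_j-x_i\|^2$. The next lemma is a discrete Wirtinger-type inequality; compare [12].

**Lemma 2.** $\big|\sum_{i,j}c_{ij}\operatorname{Im}x_i^*x_j\big|\le nQ/(2\pi)$.

*Proof.* A circulation is a nonnegative combination of simple cycles, so it suffices to treat a cycle of length $m\le n$. In Fourier coordinates, the left sum and $Q$ have multipliers $\sin(2\pi l/m)$ and $4\sin^2(\pi l/m)$. For $0<l<m$, their ratio has modulus at most $\frac12\cot(\pi/m)\le m/(2\pi)$. ∎

The third inequality bounds the sum of the absolute values when $x$ is nearly a rotating mode.

**Lemma 3.** *Suppose $(\Delta x)_i=\mathrm i\omega p_ix_i+r_i$, where $\omega\ge0$ and $p_i>0$. Let $M=\sum_ip_i\|x_i\|^2$ and $F=\sum_i\|x_i\|\|r_i\|$. Then*

$$\sum_{i,j}c_{ij}|\operatorname{Im}x_i^*x_j|\le2n\big(\sqrt{\omega MQ}+F+Q\big).$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to prove this for each coordinate and add. So let $x_i=z_i\in\mathbb C$, and write $z_i^2=|z_i|^2e^{\mathrm i\phi_i}$. We have

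$$(\Delta z^2)_i=2z_i(\Delta z)_i+\sum_jc_{ij}(z_j-z_i)^2=2\mathrm i\omega p_iz_i^2+e_i,\qquad\sum_i|e_i|\le2F+Q.$$

Set $u_i^\theta=\operatorname{Im}(e^{-\mathrm i\theta}z_i^2)$ and $\Lambda_\theta=\Lambda(u^\theta)$. With $h(t)=\operatorname{sgn}(\sin t)\cos t$, identity (2) gives

$$\Big|\Lambda_\theta-2\omega\sum_ip_i|z_i|^2h(\theta-\phi_i)\Big|\le2F+Q.$$

The function $h$ jumps only upward and has slope at least $-1$ elsewhere. Hence

$$\Lambda_\theta\le\Lambda_{\theta+t}+2\omega Mt+4F+2Q\qquad(t\ge0). \tag{4}$$

The function $\Lambda_\theta$ is nonnegative and has period $\pi$. We integrate the first sum in (2) over one period. If $z_i\ne0$, the coefficient of $c_{ij}$ is

$$2|z_j|^2\big(1-\cos(\phi_j-\phi_i)\big)=4|z_j|^2\sin^2(\arg z_j-\arg z_i)\le4|z_j-z_i|^2.$$

If $z_i=0$, the coefficient is $2|z_j|^2$, which obeys the same bound. Thus $\int_0^\pi\Lambda_\theta\,d\theta\le4Q$. Averaging (4) over $t\in[0,\tau]$ gives

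$$\Lambda_\theta\le4Q(1/\tau+1/\pi)+\omega M\tau+4F+2Q.$$

Taking the infimum over $\tau>0$, we obtain

$$\Lambda_\theta\le4\sqrt{\omega MQ}+4F+3.3\,Q\qquad\text{for all }\theta. \tag{5}$$

Now fix $i$ with $z_i\ne0$, take $\theta=\phi_i$, and write $\bar z_iz_j/|z_i|=\xi+\mathrm i\eta$. Then $u_i^\theta=0$ and $u_j^\theta=2\xi\eta$. Moreover,

$$|\operatorname{Im}\bar z_iz_j|=|z_i||\eta|\le|\xi\eta|+\big||z_i|-\xi\big|\,|\eta|\le\tfrac12|u_j^\theta|+\tfrac12|z_j-z_i|^2.$$

Multiply by $c_{ij}$, sum over $j$ using (3) and (5), and then sum over $i$. The result is at most $n(2\sqrt{\omega MQ}+2F+1.65\,Q)+Q/2$. This proves the claim because $n\ge2$. ∎

### B. The Spectrum of the Laplacian

Assume that all weights are positive definite with $\kappa(A_{ij})\le1+\varepsilon$. Choose any $a_{ij}\in[\lambda_{\min}(A_{ij}),\lambda_{\max}(A_{ij})]$ and write $A_{ij}=a_{ij}(I+E_{ij})$. Then $\|E_{ij}\|\le\varepsilon$.

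If the graph is strongly connected, the Perron–Frobenius theorem gives $p_i>0$ such that $c_{ij}=p_ia_{ij}$ is a circulation. With this choice,

$$-p_i(Lx)_i=(\Delta x)_i+f_i,\qquad f_i=\sum_jc_{ij}E_{ij}(x_j-x_i). \tag{6}$$

**Lemma 4 (The zero eigenvalue).** *If $\mathcal G$ is rooted and $2n\varepsilon<1$, then $\mathcal N(L^2)=\mathcal R$.*

*Proof.* It suffices to show that $-Lx=\mathbf 1_n\otimes v$ implies $x\in\mathcal R$.

First use (6) on the root component, where it reads $(\Delta x)_i=p_iv-f_i$. Since $\sum_i(\Delta x)_i=0$, we get

$$\sum_i\|(\Delta x)_i\|\le2\sum_i\|f_i\|\le2\varepsilon\sum_{i,j}c_{ij}\|x_j-x_i\|. \tag{7}$$

By Lemma 1 and $2n\varepsilon<1$, $x$ is constant on the root component. Hence $v=0$.

Next choose a vertex $o$ in the root component, and reset $A_{oj}=I$ for all $j\ne o$. The new graph is strongly connected. For this graph, (6) gives $(\Delta x)_i=-f_i$ for $i\ne o$, and therefore $(\Delta x)_o=\sum_{i\ne o}f_i$. So (7) holds on the whole graph, and $x$ is constant. ∎

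For scalar weights, the Dmitriev–Dynkin bound [11] confines the spectrum of $L$ to the sector $|\arg\lambda|\le\pi/2-\pi/n$. The next lemma retains a comparable sector for matrix weights. Its main idea is to choose $a_{ij}$ according to the eigenvector. The error is then controlled by the variation of $x_ix_i^*$, which is unaffected by the rotation of the mode.

**Lemma 5 (Sector bound).** *If $\varepsilon\le n^{-5/4}/30$, then every eigenvalue $\lambda$ of $L$ satisfies $\operatorname{Re}\lambda\ge|\operatorname{Im}\lambda|/n$.*

*Proof.* Give every missing arc the weight $\delta I$ and let $\delta\downarrow0$. By continuity of the spectrum, we may thus assume that $\mathcal G$ is strongly connected.

Let $-Lx=sx$, where $x\neq0$ and $s=\alpha+\mathrm i\omega$. After conjugation we may assume $\omega\ge0$. We suppose that $\alpha\ge-\omega/n$ and prove that $s=0$.

Choose $a_{ij}=x_i^*A_{ij}x_i/\|x_i\|^2$ when $x_i\ne0$, and $a_{ij}=\lambda_{\min}(A_{ij})$ otherwise. Then

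$$x_i^*E_{ij}x_i=0,\qquad(\Delta x)_i=sp_ix_i-f_i. \tag{8}$$

Let $M$ and $Q$ be as above. Put $\rho_i=x_ix_i^*$ and

$$T=\sum_{i,j}c_{ij}\|x_i\|\|x_j-x_i\|,\qquad U=\sum_{i,j}c_{ij}\|\rho_j-\rho_i\|_F.$$

Let $b_{ij}=(\|x_i\|^2\|x_j\|^2-|x_i^*x_j|^2)^{1/2}$. This equals $\|x_i\|$ times the length of the component of $x_j-x_i$ orthogonal to $x_i$. Also,

$$\|\rho_j-\rho_i\|_F^2=(\|x_j\|^2-\|x_i\|^2)^2+2b_{ij}^2. \tag{9}$$

The first identity in (8) gives $|x_i^*E_{ij}(x_j-x_i)|\le\varepsilon b_{ij}$. Therefore

$$\sum_i|x_i^*f_i|\le\varepsilon U,\qquad\sum_i\|x_i\|\|f_i\|\le\varepsilon T.$$

*Step 1: energy.* We have

$$\sum_ix_i^*(\Delta x)_i=-Q/2+\mathrm i\sum_{i,j}c_{ij}\operatorname{Im}x_i^*x_j.$$

Taking real and imaginary parts in (8), and using Lemma 2, gives

$$|Q/2+\alpha M|\le\varepsilon U,\qquad\omega M\le nQ/(2\pi)+\varepsilon U.$$

Since $-\alpha\le\omega/n$ and $n\ge2$, it follows that $Q/2\le Q/(2\pi)+\frac32\varepsilon U$. Consequently,

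$$Q\le5\varepsilon U,\qquad\omega M\le2n\varepsilon U,\qquad|\alpha|M\le2\varepsilon U. \tag{10}$$

*Step 2: a bound on $U$.* By (8),

$$(\Delta\rho)_i=2\alpha p_i\rho_i-f_ix_i^*-x_if_i^*+\sum_jc_{ij}(x_j-x_i)(x_j-x_i)^*.$$

The frequency $\omega$ has cancelled. Lemma 1, applied in the space of Hermitian matrices, gives

$$U\le n(2|\alpha|M+2\varepsilon T+Q)\le9n\varepsilon U+2n\varepsilon T.$$

Since $n\varepsilon\le1/30$, we obtain

$$U\le3n\varepsilon T. \tag{11}$$

*Step 3: a bound on $T$.* Splitting $x_j-x_i$ into components parallel and orthogonal to $x_i$ gives

$$\|x_i\|\|x_j-x_i\|\le b_{ij}+\tfrac12\big|\|x_j\|^2-\|x_i\|^2\big|+\tfrac12\|x_j-x_i\|^2+|\operatorname{Im}x_i^*x_j|.$$

By (9), the first two terms on the right add up to at most $\|\rho_j-\rho_i\|_F$. Apply Lemma 3 with $r_i=\alpha p_ix_i-f_i$, for which $F\le2\varepsilon U+\varepsilon T$. Together with (10) and (11), this yields

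$$\begin{aligned}
T&\le U+\tfrac52\varepsilon U+2n\big(\sqrt{10n}\,\varepsilon U+7\varepsilon U+\varepsilon T\big)\\
&\le(2+7n^{3/2}\varepsilon)U+2n\varepsilon T\\
&\le(8n\varepsilon+21n^{5/2}\varepsilon^2)\,T.
\end{aligned}$$

The last factor is at most $8/30+21/900<1$. Thus $T=0$, and then $U=Q=0$ by (11) and (10). Strong connectivity makes $x$ constant, so $s=0$. ∎

### C. Sharpness

The construction below uses the fact that a rotation can be a product of positive definite matrices, which is known from Ballantine's work [14]. A path turns such a product into a lag with a nonreal time constant. A long cycle then makes this lag unstable.

**Lemma 6.** *For all sufficiently large $n$ and all $d\ge2$, there is an unstable, strongly connected graph on $n$ vertices whose weights are positive definite with $\kappa(A_{ij})\le1+60n^{-5/4}$.*

*Proof.* It suffices to treat $d=2$. For larger $d$, replace each weight $A$ by $A\oplus\lambda_{\min}(A)I_{d-2}$. Put $m=\lfloor n/4\rfloor$, $\ell=3m$ and $\nu=n-\ell-1$.

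*A scalar equation.* Let $\psi=7/\sqrt\nu$, and define $s_0$ by

$$1+s_0=(\cos\psi)^{-1/\nu}e^{\mathrm i(2\pi-\psi)/\nu}.$$

As $n\to\infty$,

$$\operatorname{Re}s_0=\big(\tfrac{49}2-2\pi^2+o(1)\big)\nu^{-2}>0,\qquad\operatorname{Im}s_0=(2\pi+o(1))\nu^{-1}.$$

Set $t=\sin\psi/|s_0|$ and $\phi=\psi+\pi/2-\arg s_0$. Then $\phi=(7+o(1))\nu^{-1/2}$, and

$$1+s_0te^{\mathrm i\phi}=1+\mathrm ie^{\mathrm i\psi}\sin\psi=e^{\mathrm i\psi}\cos\psi.$$

Therefore

$$(1+s_0)^\nu(1+s_0te^{\mathrm i\phi})=1. \tag{12}$$

*A rotation.* Let

$$X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad O=\cos\phi\,I+\sin\phi\,XZ.$$

The rotation $O$ has eigenvalues $e^{\pm\mathrm i\phi}$. Choose $r>0$ with $\tanh^2r=\tan\phi$. Then

$$e^{rX}e^{rZ}=\sqrt{\cosh^4r+\sinh^4r}\;O+\sinh r\cosh r\,(X+Z).$$

Since $O^T(X+Z)$ is symmetric and traceless, the matrix $\Gamma=O^Te^{rX}e^{rZ}$ is symmetric with positive trace and determinant one. Hence $\Gamma\succ0$ and $O=e^{rX}e^{rZ}\Gamma^{-1}$.

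Each of these three factors has condition number at most $e^{4r}$. Taking their $m$-th roots gives $O=B_1\cdots B_\ell$, where $B_k\succ0$ and

$$\kappa(B_k)\le e^{4r/m}=1+(16\sqrt{14}+o(1))\,n^{-5/4}.$$

Note that $16\sqrt{14}<60$.

*The graph.* Index the vertices modulo $n$. For parameters $\beta,\gamma>0$, set

$$\begin{aligned}
&A_{k,k-1}=\gamma I,\quad A_{k,k+1}=\gamma\beta B_k&&(1\le k\le\ell),\\
&A_{\ell+1,\ell}=t^{-1}\beta^\ell I,\\
&A_{k,k-1}=I&&(\ell+2\le k\le n).
\end{aligned}$$

This graph is strongly connected. In $(sI+L)x=0$, divide the first $\ell$ block rows by $\gamma$ and let $\gamma\to\infty$. With $y_k=x_{k-1}-x_k$, the limiting equations are

$$y_k=\beta B_ky_{k+1}\ \ (1\le k\le\ell),\qquad y_{\ell+1}=st\beta^{-\ell}x_{\ell+1},\qquad x_{k-1}=(1+s)x_k\ \ (\ell+2\le k\le n).$$

They give $x_0=(I+s\Theta_\beta)x_{\ell+1}$ and $x_{\ell+1}=(1+s)^\nu x_0$, where

$$\Theta_\beta=t\sum_{k=1}^{\ell+1}\beta^{1-k}B_k\cdots B_\ell\ \longrightarrow\ tO\qquad(\beta\to\infty).$$

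So the limiting system has a nonzero solution exactly when

$$\det\big((1+s)^\nu(I+s\Theta_\beta)-I\big)=0.$$

This polynomial does not vanish at $s=-1$, and by (12) its limit as $\beta\to\infty$ vanishes at $s_0$. By Hurwitz's theorem, it has a zero with positive real part for some finite $\beta$. A second application of Hurwitz's theorem shows that $\gamma^{-2\ell}\det(sI+L)$ has such a zero for some finite $\gamma$. ∎

**Theorem 1 (Sharp threshold).**

*(i) Let $d\ge1$, and suppose that all weights are positive definite with $\kappa(A_{ij})\le1+n^{-5/4}/30$. Then each of (C), (N) and (S) holds if and only if $\mathcal G$ is rooted.*

*(ii) For all $d\ge2$ and all sufficiently large $n$, there is an unstable graph satisfying (N) and (S) whose weights are positive definite with $\kappa(A_{ij})\le1+60n^{-5/4}$.*

*Proof.* (i) Since the weights are positive definite, (S) is equivalent to being rooted. If $\mathcal G$ is rooted, Lemmas 4 and 5 give (C), and hence (N).

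If $\mathcal G$ is not rooted, it has two strong components without outgoing arcs. The rows of $L$ belonging to each of them have rank deficiency at least $d$. So $\dim\mathcal N(L)\ge2d$, and both (N) and (C) fail.

(ii) The graph of Lemma 6 is strongly connected, so it satisfies (S). It satisfies (N) by Lemma 4, because $120n^{-1/4}<1$ for large $n$. ∎

## IV. Algebraic Graph Theory of Directed Consensus

We now allow semidefinite weights and arbitrary condition numbers.

### A. Sets of Weights

Let $\mathcal W$ be a set of nonzero positive semidefinite matrices with no common null vector. The last assumption only excludes sets for which consensus is never possible.

Suppose that $\mathcal W$ is not commutative. Then there are $W_1,\dots,W_r\in\mathcal W$, with repetitions allowed, such that

$$D=W_1+\dots+W_r\succ0,\qquad W_1D\ne DW_1.$$

Indeed, take a finite list with positive definite sum and with $W_1W_2\ne W_2W_1$, and repeat $W_2$ if necessary.

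A *block* is a finite acyclic directed multigraph with a designated input vertex and a designated output vertex. The input has no outgoing arcs. Every other vertex $i$ has one outgoing arc of each type $k=1,\dots,r$, with weight $W_k$ and end vertex $j_k(i)$. For $\operatorname{Re}s\ge0$, the equations

$$(sI+D)x_i=\sum_kW_kx_{j_k(i)} \tag{13}$$

determine a transfer matrix $H(s)$ through $x_{\rm out}=H(s)x_{\rm in}$. The one-vertex block has $H=I$. If the output differs from the input, then $H(s)\to0$ as $s\to\infty$.

**Lemma 7.** *There are a block and a real number $\omega$ with $|\det H(\mathrm i\omega)|>1$.*

*Proof.* Let $\mathcal Z$ be the set of matrices $Z$ such that $\inf_H\|H(\mathrm i/q)-Z\|\to0$ as $q\to\infty$, where $H$ ranges over all blocks. This set is closed. Put $S=D^{-1}$ and $P=D^{-1}W_1$. The set $\mathcal Z$ has three further properties.

- It is closed under products, since blocks can be connected in series.
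- It is invariant under $Z\mapsto I+P(Z-I)$. To see this, add a new output vertex whose type-1 arc ends at the old output and whose other arcs end at the input. The new transfer matrix is $(sI+D)^{-1}(W_1H+D-W_1)$.
- It contains $e^{\mathrm itS}$ for all real $t$. For $t\ge0$, a chain of length $\lfloor tq\rfloor$ has $H(\mathrm i/q)=(I+\mathrm iS/q)^{-\lfloor tq\rfloor}\to e^{-\mathrm itS}$. The other sign follows because a closed semigroup of unitary matrices is a group.

Let $\mathfrak g=\{X:e^{tX}\in\mathcal Z\text{ for all real }t\}$, so that $\mathrm iS\in\mathfrak g$. If $X,Y\in\mathfrak g$, then $[X,Y]\in\mathfrak g$ by the standard limit

$$\big(e^{tX/k}e^{Y/k}e^{-tX/k}e^{-Y/k}\big)^{k^2}\to e^{t[X,Y]}.$$

Also $PX\in\mathfrak g$, because $(I+P(e^{tX/k}-I))^k\to e^{tPX}$. Hence $\mathfrak g$ contains

$$X_0=P[\mathrm iS,\mathrm iPS]=P^2S^2-PSPS.$$

Conjugation by $D^{1/2}$ fixes $S$ and turns $P$ into the symmetric matrix $\hat P=D^{-1/2}W_1D^{-1/2}$. Therefore

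$$\operatorname{tr}X_0=\tfrac12\|\hat PS-S\hat P\|_F^2>0.$$

Thus $e^{X_0}\in\mathcal Z$ has determinant greater than one, and the lemma follows from the definition of $\mathcal Z$. ∎

**Theorem 2 (Sets of weights).** *Let $\mathcal W$ be a set of nonzero positive semidefinite matrices with no common null vector. If its members commute, then (C), (N) and (S) are equivalent on every directed graph with weights in $\mathcal W$. Otherwise, there is an unstable graph with weights in $\mathcal W$ that satisfies both (N) and (S).*

*Proof.* Suppose first that the members commute, and let $v_1,\dots,v_d$ be a common orthonormal eigenbasis. Let $\mathcal G_k$ consist of the arcs with $A_{ij}v_k\neq0$. The protocol splits into $d$ scalar protocols on the graphs $\mathcal G_k$. So each of (C) and (N) holds exactly when every $\mathcal G_k$ is rooted.

The space $\mathcal N(\mathcal P)+\mathcal N(\mathcal P')$ is spanned by those $v_k$ for which $\mathcal P\cup\mathcal P'$ is not contained in $\mathcal G_k$. Hence (S) says that any two vertices reach a common vertex in every $\mathcal G_k$. This is the same condition.

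Now suppose that $\mathcal W$ is not commutative, and take the block of Lemma 7. Its output differs from its input. The spectral radius of $H(\sigma+\mathrm i\omega)$ exceeds one at $\sigma=0$ and tends to zero as $\sigma\to\infty$. So $H(s_1)$ has an eigenvalue $\mu_1$ of modulus one for some $s_1$ with $\operatorname{Re}s_1>0$.

The function $\det(\mu_1I-H(s))$ is analytic in the right half-plane and is not identically zero. By Hurwitz's theorem, a root of unity $\mu$ sufficiently close to $\mu_1$ is an eigenvalue of $H(s)$ for some $s$ with $\operatorname{Re}s>0$. Let $H(s)v=\mu v$ with $v\ne0$, and choose $q\ge2$ with $\mu^q=1$.

Connect $q$ copies of the block cyclically, identifying each output with the next input. Assigning $\mu^lv$ to the $l$-th input gives a nonzero solution of (13) at all vertices. The resulting multigraph has no loops. If $o$ is one of the junction vertices, every directed cycle passes through $o$.

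To remove parallel arcs, replace each vertex $i$ by $r$ vertices $(i,1),\dots,(i,r)$. For every $l$ and $k$, let $(i,l)$ sense $(j_k(i),k)$ with weight $W_k$. Setting $x_{(i,l)}=x_i$ shows that this graph is unstable.

To verify (N), let $Lx=0$. Then $Dx_{(i,l)}$ does not depend on $l$, so we may write $x_{(i,l)}=x_i$. Deleting the arcs leaving $o$ makes the multigraph acyclic, with $o$ as its only sink. Induction in (13) with $s=0$ gives $x_i=x_o$ for all $i$.

Finally, every vertex reaches $(o,k)$ along arcs of type $k$ alone. The intersection in Definition 1 therefore lies in $\bigcap_k\mathcal N(W_k)=\{0\}$, which proves (S). ∎

### B. Topologies

A *topology* is a set of *links* between distinct vertices. A link is either an *edge*, which imposes $A_{ij}=A_{ji}$, or an *arc*, whose weight is free. Two opposite arcs are allowed, but no arc has the same end vertices as an edge. Weights are *admissible* if they are positive semidefinite, respect the edges, and vanish off the links. Paths may use edges in either direction.

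**Definition 2 (Ring).** A *ring* consists of $m\ge2$ cyclically ordered vertices and a link from each vertex $k$ to $k+1$, at least one of these links being an arc.

On a ring, let $A_k$ be the weight of the link from $k$ to $k+1$. Let $\mathcal I_k$ consist of $k$ and the vertices reached from $k$ by moving backward along edges. Summing consecutive rows of $L$ gives

$$A_k(x_{k+1}-x_k)=-\sum_{j\in\mathcal I_k}(Lx)_j. \tag{14}$$

**Lemma 8.** *On a ring with admissible weights, the following are equivalent: (C), (N), and the directness of the sum $\sum_k\mathcal N(A_k)$.*

*Proof.* Let $-Lx=sx$ with $s\ne0$ and $\operatorname{Re}s\ge0$. Put $w_k=\sum_{j\in\mathcal I_k}x_j$. By (14), the number $s(x_{k+1}-x_k)^*w_k$ is real and nonnegative. Hence

$$\operatorname{Re}x_{k+1}^*w_k\ge\operatorname{Re}x_k^*w_k.$$

We have $w_k=x_k+w_{k-1}$ if the preceding link is an edge, and $w_k=x_k$ otherwise. Induction gives $\operatorname{Re}x_{k+1}^*w_k\ge\sum_{j\in\mathcal I_k}\|x_j\|^2$. Equivalently,

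$$\sum_{j\in\mathcal I_k}\big(\|x_{k+1}\|^2-\|x_j\|^2\big)\ge\sum_{j\in\mathcal I_k}\|x_{k+1}-x_j\|^2.$$

If $x_{k+1}$ has the smallest norm on the ring, this forces $x_k=x_{k+1}$. Repeating the argument around the ring makes $x$ constant, and then $x=0$. So every nonzero eigenvalue of $L$ has positive real part.

Next let $-Lx=\mathbf 1_m\otimes v$ with $x$ real. Then $A_k(x_{k+1}-x_k)=|\mathcal I_k|v$, so

$$\sum_k|\mathcal I_k|^{-1}(x_{k+1}-x_k)^TA_k(x_{k+1}-x_k)=\sum_k(x_{k+1}-x_k)^Tv=0.$$

Thus $x_{k+1}-x_k\in\mathcal N(A_k)$ for all $k$, and $v=0$. It follows that (N) implies $\mathcal N(L^2)=\mathcal R$, and hence (C).

Taking $v=0$ also identifies $\mathcal N(L)$ with the vectors whose successive differences lie in the spaces $\mathcal N(A_k)$. The only other constraint on these differences is that their sum is zero. This proves the last equivalence. ∎

**Lemma 9.** *Let $d\ge2$. A topology consisting of a ring and one link from a ring vertex $i$ to a further vertex $o$ is unstable for some positive definite admissible weights.*

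*Proof.* First put scalar weights $1/r_l$ on the ring. Multiplying (14) by $r_k$ and summing over $k$ shows that the left null vector of the scalar Laplacian, normalized to have sum one, is

$$p_k=\frac{\sum_{l:\,k\in\mathcal I_l}r_l}{\sum_l|\mathcal I_l|\,r_l}.$$

The number $p_i$ is not constant as the weights vary. As $r_i\to\infty$, it tends to $1/|\mathcal I_i|$. As $r_{i-1}\to\infty$, it tends to zero unless $\mathcal I_{i-1}$ is the whole ring. In that case it tends to $1/m$, while $|\mathcal I_i|=1$.

Choose two scalar weightings with $p_i\ne p_i'$. Use the first in coordinate one and the second in all other coordinates. Then replace each diagonal weight $A$ by $B^TAB$, where $B$ is invertible. For the resulting ring, the matrices

$$Y_k=B^T\operatorname{diag}(p_k,p_k',\dots,p_k')B^{-T}$$

satisfy $\sum_kY_k=I$ and $\sum_kY_k(Lx)_k=0$ for all $x$.

Since $p_i\ne p_i'$, we can choose $B$ so that $Y_i$ is upper triangular with an arbitrarily large $(1,2)$ entry. Then $v^TY_iv<-\|v\|^2$ for some $v$. A matrix $K\succ0$ close to $vv^T$ therefore satisfies

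$$\operatorname{tr}(Y_iK)+\operatorname{tr}K<0.$$

Give the extra link the weight $\delta K$. Set $\chi=1$ if this link is an edge and $\chi=0$ if it is an arc. At $\delta=0$, Lemma 8 shows that zero is a semisimple eigenvalue of multiplicity $2d$. In the coordinates $(\sum_kY_kx_k,\,x_o)$, the compression of the perturbation to this eigenspace is

$$\delta\begin{pmatrix}Y_iK&-Y_iK\\-\chi K&\chi K\end{pmatrix}.$$

By first-order perturbation theory [15, Chapter II], the $2d$ eigenvalues near zero have sum

$$\delta\big(\operatorname{tr}(Y_iK)+\chi\operatorname{tr}K\big)+O(\delta^2).$$

This is negative for small $\delta>0$, so one of them has negative real part. ∎

**Theorem 3 (Topologies).** *For $d\ge2$ and a rooted topology, the following are equivalent.*

*(a) For all admissible weights, (C) holds if and only if (N) holds.*

*(b) Property (C) holds whenever all links have positive definite admissible weights.*

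*(c) No strong component contains an arc, except that the root component may be a ring with no additional links among its vertices.*

*Proof.* Assume (c). Order the strong components so that $L$ is block triangular, with the root block $L_1$ first. For any other component $\mathcal C$, the equations $(Lx)_{\mathcal C}=0$ are the stationarity conditions in $x_{\mathcal C}$ for the nonnegative quadratic function

$$\sum(x_i-x_j)^TA_{ij}(x_i-x_j).$$

Here the sum runs over the edges in $\mathcal C$ and the arcs leaving $\mathcal C$. Thus the diagonal block $L_{\mathcal C}$ is symmetric positive semidefinite, and these equations are solvable for any values on the earlier components.

Consequently, every null vector of a diagonal block extends to a null vector of $L$ that vanishes on the earlier components. So (N) holds exactly when the root component satisfies (N) and every $L_{\mathcal C}$ is positive definite.

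In that case the root component satisfies (C), either by symmetry of $L_1$ or by Lemma 8. Hence $L$ has exactly $d$ zero eigenvalues, and its other eigenvalues have positive real part. This proves (a). With positive definite weights the root component satisfies (N). Every $L_{\mathcal C}$ is then positive definite as well, since $\mathcal C$ is connected and has an outgoing arc. This proves (b).

Now assume that (c) fails. Choose a strong component that violates it, and a shortest ring in that component. A ring exists because any arc in the component can be closed by a path.

This ring has no additional link among its vertices. An additional arc, together with the forward path from its end to its start, would form a shorter ring. An additional edge would split the ring into two shorter cycles, at least one of which contains an arc.

Some link must therefore leave the ring. Otherwise the ring would be the whole root component, which (c) allows. Apply Lemma 9 to the ring and this link, and give all remaining links sufficiently small positive definite weights. The resulting graph is unstable, so (b) fails.

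Finally, instability is an open condition on the admissible weights. Since the topology is rooted, some minor of $L$ of order $dn-d$ is nonzero when all weights equal $I$. This minor is a nonzero polynomial in the admissible weights. An arbitrarily small perturbation therefore makes our unstable example satisfy (N), so (a) fails too. ∎

Table I summarizes the results.

**Table I.** Validity of the criteria of [1] on directed networks, for $d\ge2$.

| Class of networks | Equivalence | Converse |
|---|---|---|
| Any graph; positive definite weights with $\kappa\le1+n^{-5/4}/30$ | (C) ⇔ (N) ⇔ (S) | Fails at $1+60n^{-5/4}$ for large $n$ |
| Any graph; weights from a commutative set | (C) ⇔ (N) ⇔ (S) | Fails for every noncommutative set with no common null vector |
| Rooted topologies in Theorem 3(c); any admissible weights | (C) ⇔ (N) | Fails on every other rooted topology |

## V. Applications

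### A. Tolerance to Anisotropic Gains

Suppose that a scalar protocol with gains $a_{ij}>0$ on a rooted graph is implemented with gains $a_{ij}(I+E_{ij})$, where each $E_{ij}$ is constant and symmetric. If $\|E_{ij}\|\le n^{-5/4}/61$, all condition numbers are at most $1+n^{-5/4}/30$. Theorem 1(i) then guarantees consensus, whatever the graph, the gains and the dimension.

Conversely, scale each weight in Theorem 1(ii) by the mean of its extreme eigenvalues. This shows that, for $d\ge2$ and large $n$, errors of norm at most $30n^{-5/4}$ can cause divergence.

### B. Networks of Teams

Consider undirected teams joined by one-way links that form no cycle between teams. There is a single leading team, which may also be a ring. By Lemma 8 and the proof of Theorem 3, consensus holds exactly when both of the following conditions hold.

1. The leading team satisfies (N). For a ring, this means that the sum of the null spaces of its weights is direct.
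2. On every other team, only $x=0$ satisfies $x_i-x_j\in\mathcal N(A_{ij})$ on all internal edges and $x_i\in\mathcal N(A_{ij})$ on all outgoing arcs.

The test involves only the null spaces of the weights. The weights may therefore be retuned freely as long as those spaces are kept.

## VI. Conclusion

We extended the consensus criteria of Trinh and Ahn to fixed directed networks in three settings and showed that each extension is sharp. For $d\ge2$, the excess condition number tolerated by all rooted graphs has order $n^{-5/4}$. Among sets of weights with no common null vector, only the commutative ones work on all graphs. The rooted topologies on which the null space criterion always holds are those with undirected components and possibly a leading ring.

The optimal constant in Theorem 1 remains open; for large $n$ it lies between $1/30$ and $60$. The proof of Lemma 5 uses eigenvectors, so time-varying weights would require a different argument.

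## References

[1] M. H. Trinh and H.-S. Ahn, "Theory and applications of matrix-weighted consensus," arXiv:1703.00129, 2017.

[2] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, 2018.

[3] M. H. Trinh and H.-S. Ahn, "Warshall algorithm for matrix-weighted graphs," arXiv:2510.18260, 2025.

[4] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[5] S. E. Tuna, "Synchronization under matrix-weighted Laplacian," arXiv:1408.1588; *Automatica*, vol. 73, 2016.

[6] M. H. Trinh, M. Ye, H.-S. Ahn, and B. D. O. Anderson, "Matrix-weighted consensus with leader-following topologies," in *Proc. Asian Control Conference*, 2017.

[7] C. Y. B. Allapanda, "Average consensus in matrix-weight-balanced digraphs," M.A.Sc. thesis, University of Victoria, 2019.

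[8] H. Su and S. Miao, "Consensus on directed matrix-weighted networks," *IEEE Trans. Automat. Control*, vol. 68, pp. 2529–2535, 2023.

[9] T. Niu, B. Mao, H. Liao, X. Wu, and T. Huang, "Grounded Laplacians of directed signed matrix-weighted networks: Spectral properties and applications to non-trivial consensus," arXiv:2602.11822, 2026.

[10] N. Kastendiek, J. Niehues, and F. Hellmann, "A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios," arXiv:2604.18017, 2026.

[11] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[12] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, 1955.

[13] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[14] C. S. Ballantine, "Products of positive definite matrices. III," *J. Algebra*, vol. 10, 1968.

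[15] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1995.
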